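\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\range}{range}

\title{Asymptotic convergence of residual-based Kaczmarz methods with tensor-valued steps and of restarted block conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a tensor-valued step, the residual-based Kaczmarz method for t-product equations becomes block steepest descent in each Fourier slice, and its $s$-step form becomes restarted block conjugate gradients. Without restarts, a block of $\ell$ right-hand sides removes the $\ell-1$ smallest eigenvalues from the convergence bound. It is proved that restarting destroys this gain asymptotically, provided that the residual block is well spread over the spectrum and has a component along the lowest eigenspace. The limiting factor $\rho$ per cycle then satisfies $c\kappa/(s^2\log^4(es))\le(1+\rho)/(1-\rho)\le1+\kappa/s^2$, where $\kappa$ is the full condition number of the positive definite system. The constant $c$ depends only on an explicit measure of spread, and is absolute for large Gaussian tensors with $\ell$ small relative to the dimension $n$. Furthermore, Akaike's zigzag theorem is extended to blocks. For $s=1$, distinct eigenvalues and $n\ge2\ell$, the residual spaces converge to a two-cycle, which for almost every start spans the eigenvectors of the $\ell$ smallest and the $\ell$ largest eigenvalues.
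\end{abstract}

\section{Introduction}

The problem studied here is the consistent tensor equation
\begin{equation}\label{eq:sys}
\mathcal A*\mathcal X=\mathcal B,\qquad
\mathcal A\in\mathbb R^{n_1\times n_2\times n_3},\quad
\mathcal X\in\mathbb R^{n_2\times\ell\times n_3},\quad
\mathcal B\in\mathbb R^{n_1\times\ell\times n_3},
\end{equation}
where $*$ is the t-product \cite{KM}.

Randomized Kaczmarz and sketch-and-project methods for \eqref{eq:sys} were developed in \cite{MM,TZL}. Ji, Sun and Yin \cite{JSY} recently proposed the residual-based tensor Kaczmarz method (RTK), which projects onto the hyperplane $\ip{\eta_k}{\mathcal A*\mathcal X-\mathcal B}=0$ with the residual as $\eta_k$. They bounded its convergence factor by $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the squared condition number of $\mathrm{bcirc}(\mathcal A)$.

RTK uses one scalar step for all lateral slices, although the t-product allows the step to be a tensor. With the best such step, RTK is block steepest descent in each Fourier slice. If $s$ steps are optimized together, it is the block conjugate gradient method (block CG) restarted every $s$ steps. For unrestarted block CG on a matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, O'Leary \cite{OL} showed that $\lambda_n/\lambda_\ell$ replaces $\lambda_n/\lambda_1$ in the convergence rate. The question is whether this gain survives a restart.

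For a single right-hand side, Akaike \cite{Ak} proved that steepest descent ends in a zigzag between the two extreme eigenvectors. Forsythe \cite{Fo} showed that the limit points of the $s$-step method are two-cycles; see also \cite{FLT}. Monotonicity of the successive convergence factors was studied in \cite{PWZ,VL}, and the identities in Lemmas \ref{lem:mono} and \ref{lem:limit} below are block forms of these scalar arguments. For restarted block methods, upper bounds of single-vector type are given in \cite{FLS}. Corresponding lower bounds and a block form of Akaike's theorem do not seem to have been available. The obstacle is that the coefficients of the residual polynomials no longer commute.

In this paper, the following results are proved in exact arithmetic.
\begin{enumerate}
\item The convergence factor of every combination of right-hand sides is nondecreasing from cycle to cycle (Theorem \ref{thm:mono}).
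\item If the method does not terminate and the residual block has a component along the lowest eigenspace, then the limiting factor is governed by $\lambda_n/\lambda_1$. The bounds match up to a factor of order $\vartheta^{-2}\log^4(es)$, where $\vartheta>0$ measures the spread of the residual block over the spectrum (Theorem \ref{thm:rate}).
\item For $s=1$ and distinct eigenvalues, the residual spaces of a nonterminating run converge to a two-cycle. If $n\ge2\ell$, then for almost every start the cycle spans the $\ell$ lowest and the $\ell$ highest eigenvectors (Theorem \ref{thm:akaike}).
\item For Gaussian tensors with $s,n_3$ fixed and $\ell=o(n)$, the spread is bounded below by an absolute constant with probability tending to one. For $s=1$, the limiting factor even attains the worst-case bound of scalar RTK asymptotically (Theorem \ref{thm:gauss}).
\end{enumerate}
The main idea for the second result is that the residual spaces do not change when the matrix is shifted. Each shift therefore supplies a monotone quantity, and a weighted Markov inequality converts this family into a bound at the smallest eigenvalue.

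Notation and basic facts are collected in Section \ref{sec2}. The method and its convergence theory are given in Section \ref{sec3}, random test problems are analyzed in Section \ref{sec4}, and Section \ref{sec5} concludes the paper.

\section{Preliminaries of Tensors and Block Krylov Spaces}\label{sec2}

Let $\hat A_1,\dots,\hat A_{n_3}$ be the frontal slices of $\mathcal A$ after the discrete Fourier transform along the third mode. The t-product, the transpose and the Moore--Penrose inverse act on these slices as the matrix product, the conjugate transpose and the pseudoinverse \cite{KM}. Moreover, $\|\mathcal X\|_F^2=n_3^{-1}\sum_j\|\hat X_j\|_F^2$, and the singular values of $\mathrm{bcirc}(\mathcal A)$ are those of all the $\hat A_j$.

Fix one slice $\hat A$, and let $M$ be the restriction of $\hat A\hat A^H$ to $\range(\hat A)$. It is regarded as a positive definite matrix of order $n$ over $\mathbb F=\mathbb R$ or $\mathbb C$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\lambda_1<\lambda_n$. Put
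\[
\kappa_M=\frac{\lambda_n}{\lambda_1},\qquad N=\frac{M-\lambda_1I}{\lambda_n-\lambda_1},\qquad \tau_0=\frac1{\kappa_M-1}.
\]
Then $0\preceq N\preceq I$, and $M$ is a positive multiple of $N+\tau_0$. The orthogonal projector onto $\ker N$ is denoted by $P$, and the one onto a subspace $V$ by $P_V$. Write $\ip xy=y^Hx$ and, for $\tau>0$,
\[
\ip xy_\tau=y^H(N+\tau)^{-1}x,\qquad \|x\|_\tau^2=\ip xx_\tau,\qquad g=g(\tau)=2\arsinh\sqrt\tau .
\]
An integer $s\ge1$ is fixed, and $h=(s\log(es))^{-2}$.

\begin{definition}
For a subspace $V$, let
\[
\K_s(V)=V+NV+\dots+N^{s-1}V,\qquad F(V)=\K_{s+1}(V)\ominus\K_s(V),
\]
where $\ominus$ denotes the orthogonal complement. A subspace $V\ne0$ is called regular if $\sum_{j=0}^sN^jx_j=0$ with $x_j\in V$ implies that all $x_j=0$.
\end{definition}

\begin{definition}
For $\tau>0$, the Galerkin map $\Phi_\tau:V\to F(V)$ is $\Phi_\tau x=x-(N+\tau)w$, where $w\in\K_s(V)$ is determined by $\Phi_\tau x\perp\K_s(V)$.
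\end{definition}

If $V$ is regular, then $N$ is positive definite on $\K_s(V)$, so $\Phi_0$ is defined as well. The vector $w$ minimizes $\|x-(N+\tau)u\|_\tau$ over $u\in\K_s(V)$. Hence, for $\tau>0$,
\begin{gather}
\ip xy_\tau=\ip{\Phi_\tau x}y_\tau\quad\text{for all }y\in F(V),\label{eq:proj}\\
\|x\|_\tau^2-\|\Phi_\tau x\|_\tau^2=\max_{u\in\K_s(V)}\bigl\{2\,\mathrm{Re}\ip xu-\ip{(N+\tau)u}u\bigr\},\label{eq:gain}\\
\|\Phi_\tau x\|_\tau\le\|x\|_\tau/\cosh(sg).\label{eq:cheb}
\end{gather}
The last inequality is the Chebyshev bound, since $\cosh g=1+2\tau$. For regular $V$, the right-hand side of \eqref{eq:gain} is at most its value at $\tau=0$. That value is $\ip{Nw}w$, where $\Phi_0x=x-Nw$.

\begin{lemma}\label{lem:basic}
Let $V'=F(V)$. Then $V\perp\K_s(V')$, and $V'$ is zero or regular. If $y=\sum_{j=0}^sN^jx_j\in V'$ with $x_j\in V$, then
\begin{equation}\label{eq:inverse}
\Phi_\tau X(\tau)=y,\qquad\text{where } X(\tau)=\sum_{j=0}^s(-\tau)^jx_j .
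\end{equation}
In particular, $\Phi_\tau$ is onto $V'$, and it is bijective when $V$ is regular.
\end{lemma}

\begin{proof}
For $x\in V$, $y\in V'$ and $j<s$, it holds that $\ip{N^jy}x=\ip y{N^jx}=0$. Suppose that $\sum_{j\le d}N^jy_j=0$ with $y_j\in V'$ and $d\le s$. Multiplying by $N^{s-d}$ and pairing with $x\in V$ gives $\ip{y_d}{N^sx}=0$. Thus $y_d\perp\K_{s+1}(V)$, so $y_d=0$, and regularity follows by induction on $d$. Formula \eqref{eq:inverse} holds because $y-X(\tau)\in(N+\tau)\K_s(V)$ and $y\perp\K_s(V)$. Finally, $\dim V'=\dim V$ for regular $V$.
\end{proof}

\begin{definition}
For regular $V$, let $\alpha_\tau(V)$ and $\beta_\tau(V)$ be the maximum and the minimum of $\|\Phi_\tau x\|_\tau/\|x\|_\tau$ over $0\ne x\in V$. The spread of $V$ is
\[
\vartheta(V)=\inf_{\tau\ge h}e^{sg(\tau)}\beta_\tau(V).
\]
\end{definition}

The spread compares one cycle on the shifted matrices with the Chebyshev rate. It is positive, since \eqref{eq:inverse} gives $\inf_{\tau\ge h}\tau^s\beta_\tau(V)>0$. The regular subspaces of a given dimension form an open set, on which $F$, $\alpha_\tau$ and $\beta_\tau$ are continuous.

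\section{Residual-based methods with tensor-valued steps}\label{sec3}

Let $\mathcal M=\mathcal A*\mathcal A^T$, and let $\mathcal X_*$ be the solution of minimal Frobenius norm. Replacing the scalar constraint of RTK by the tensor constraint $\eta_k^T*(\mathcal A*\mathcal X-\mathcal B)=0$ leads to the following projection method.

\begin{algorithm}[!htbp]
\caption{Residual-based Kaczmarz method with tensor-valued steps}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\mathcal A$, $\mathcal B$, the cycle length $s$, and $\mathcal X_0=0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Compute $\mathcal R_k=\mathcal B-\mathcal A*\mathcal X_k$ and $\eta_k=[\mathcal R_k,\ \mathcal M*\mathcal R_k,\ \dots,\ \mathcal M^{s-1}*\mathcal R_k]$.
\STATE Update $\mathcal X_{k+1}=\mathcal X_k+\mathcal A^T*\eta_k*(\eta_k^T*\mathcal M*\eta_k)^\dagger*\eta_k^T*\mathcal R_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

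One cycle minimizes the error over all corrections $\mathcal A^T*\eta_k*\mathcal C$. It is therefore at least as accurate as $s$ steps of RTK from the same point, or $s$ steps of the heavy ball variant in \cite{JSY} started with zero momentum.

In a fixed Fourier slice, let $R_k$ and $E_k$ be the residual and the error, and let $V_k=\range(R_k)$. For every $c\in\mathbb F^\ell$,
\[
R_{k+1}c=\Phi_{\tau_0}R_kc,\qquad V_{k+1}=F(V_k),\qquad
\|E_kc\|^2=\frac{\|R_kc\|_{\tau_0}^2}{\lambda_n-\lambda_1}.
\]
This is restarted block CG for $M$, with the error measured in the energy norm. Restarted block MINRES is the same iteration applied to $M^{1/2}R_k$. The results below thus cover both methods for any positive definite $M$.

By Lemma \ref{lem:basic}, either $R_1=0$, or $V_1$ is regular and the iteration never terminates. \emph{From now on, $R_0$ has rank $\ell$ and $V_0$ is regular.} Every nonterminating run reduces to this case after its first cycle and its dependent columns are discarded. If the eigenvalues are distinct and $n\ge(s+1)\ell$, the assumption holds for almost every $R_0$. Indeed, it fails only on an algebraic set, and it holds when the columns are supported on disjoint groups of $s+1$ eigenvectors.

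\begin{lemma}\label{lem:mono}
Let $V$ be regular, $\tau>0$ and $x\in V$. Put $y=\Phi_\tau x$ and $z=\Phi'_\tau y$, where $\Phi'_\tau$ is the Galerkin map of $F(V)$. Then $\|y\|_\tau^2\le\|x\|_\tau\|z\|_\tau$. Consequently, $\alpha_\tau(V_k)$, $\beta_\tau(V_k)$ and $\vartheta(V_k)$ are nondecreasing in $k$.
\end{lemma}

\begin{proof}
Write $y-z=(N+\tau)w'$ with $w'\in\K_s(F(V))$. By Lemma \ref{lem:basic}, $\ip x{y-z}_\tau=\ip x{w'}=0$. Together with \eqref{eq:proj}, this gives $\|y\|_\tau^2=\ip xy_\tau=\ip xz_\tau\le\|x\|_\tau\|z\|_\tau$. The monotonicity follows since $\Phi_\tau$ is bijective and $V_k$ does not depend on $\tau$.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $\rho=\lim_k\alpha_{\tau_0}(V_k)$. For each $c\ne0$, the ratio $\|E_{k+1}c\|/\|E_kc\|$ is nondecreasing in $k$. It tends to $\rho$ for all $c$ outside a proper subspace. The ratio $\|E_{k+1}\|_F/\|E_k\|_F$ is also nondecreasing and tends to $\rho$.
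\end{theorem}

\begin{proof}
By Lemma \ref{lem:mono}, each sequence $\|E_kc\|^2$ is log-convex. The same holds for $\|E_k\|_F^2$, which is a sum of such sequences. All the ratios are at most $\rho$. For each $j$, some $c$ has ratio $\alpha_{\tau_0}(V_j)$ in cycle $j$, and at least this ratio afterwards. Hence $\|E_k\|_F^{1/k}\to\rho$. The vectors $c$ with $\limsup\|E_kc\|^{1/k}<\rho$ form a subspace, which is therefore proper.
\end{proof}

The number $\rho$ is called the limiting factor. That of the tensor iteration is the largest $\rho$ among the Fourier slices.

Two more lemmas are needed to estimate $\rho$. Let $Q_k$ be an orthonormal basis of $V_k$, and put
\[
G_k=Q_{k+1}^HN^sQ_k,\qquad b_k=\sigma_{\min}(G_k)>0,\qquad \delta_k=\|P_{V_{k+2}}-P_{V_k}\|_2 .
\]

\begin{lemma}\label{lem:limit}
The sequence $b_k$ is nondecreasing, and $\sum_k\delta_k^2<\infty$. Every limit point $V$ of $(V_k)$ is regular and satisfies $F(F(V))=V$. If $PR_0\ne0$, then $PV\ne0$.
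\end{lemma}

\begin{proof}
The columns of $N^sQ_{k+1}-Q_{k+2}G_{k+1}$ lie in $\K_s(V_{k+1})$, which is orthogonal to $V_k$. Therefore
\[
G_k^H=(Q_k^HQ_{k+2})\,G_{k+1},
\]
and so $b_{k+1}\ge b_k$. Since $0<|\det G_k|\le1$, it also follows that $\sum_k-\log|\det Q_k^HQ_{k+2}|<\infty$. The singular values of $Q_k^HQ_{k+2}$ are the cosines of the principal angles, so the $k$th term is at least $\delta_k^2/2$.

The inequality $\|\sum_{j\le s}N^jx_j\|\ge b_0\|x_s\|$ holds for $x_j\in V_k$, and passes to the limit $V$. A relation of degree $d$ can be multiplied by $N^{s-d}$, so $V$ is regular. Continuity of $F$ and $\delta_k\to0$ give $F(F(V))=V$.

Now take $x\in V_0$ with $Px\ne0$. As $\tau\downarrow0$, $\|x\|_\tau\to\infty$ while \eqref{eq:gain} stays bounded. Hence $\alpha_\tau(V)\ge\alpha_\tau(V_0)\to1$. If $PV=0$, however, the trial residual $(1+\tau)^{-1}(I-N)x'$ for $x'\in V$ gives $\alpha_\tau(V)\le1-\mu$ for all $\tau$, where $\mu$ is the least positive eigenvalue of $N$. This is a contradiction.
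\end{proof}

\begin{lemma}\label{lem:markov}
There is an absolute constant $C$ such that every polynomial $\phi$ with $|\phi(\tau)|\le e^{2sg(\tau)}$ for all real $\tau\ge h$ satisfies $|\phi'(0)|\le C/h$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\phi(h+t^2)$. A complex number $\tau$ with $|\tau|\le h$ can be written as $h+(a+ib)^2$, with $b\ge0$ and $a^2+b^2\le2h$. Since $\arsinh$ is subadditive on $[0,\infty)$, for real $u$ it holds that
\[
\log|\psi(a+bu)|\le4s\bigl(\sqrt h+|a|+\arsinh(\sqrt{2h}\,|u|)\bigr).
\]
The Poisson inequality for a polynomial in the upper half-plane gives
\[
\log|\phi(\tau)|\le\frac1\pi\int_{\mathbb R}\frac{\log|\psi(a+bu)|}{1+u^2}\,du
\le C_1s\sqrt h\,\log(e/h)\le4C_1,
\]
where the integral is split at $|u|=h^{-1/2}$. Cauchy's estimate on the disc $|\tau|\le h$ completes the proof.
\end{proof}

The main estimate can now be stated.

\begin{theorem}\label{thm:rate}
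Suppose that $V_0$ is regular and $PR_0\ne0$. There is an absolute constant $c_0>0$ such that, for every $k\ge0$,
\begin{equation}\label{eq:main}
c_0\,\vartheta(V_k)^2\,\frac{\kappa_M}{s^2\log^4(es)}\ \le\ \frac{1+\rho}{1-\rho}\ \le\ 1+\frac{\kappa_M-1}{s^2}.
\end{equation}
For $s=1$, it also holds that
\begin{equation}\label{eq:main1}
4b_k^2\,\kappa_M\le\frac{1+\rho}{1-\rho}\le\kappa_M .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:cheb} at $\tau_0$, the middle term is at most $\coth^2(sg/2)$. Since $\sinh(sg/2)\ge s\sqrt{\tau_0}$, the upper bounds follow.

For the lower bounds, let $V$ be a limit point of $(V_k)$ and $V'=F(V)$, with Galerkin maps $\Phi_\tau:V\to V'$ and $\Phi_\tau':V'\to V$. By continuity and Lemma \ref{lem:mono}, $\alpha_{\tau_0}(V)=\rho$, and both $V$ and $V'$ have spread at least $\vartheta:=\vartheta(V_k)$.

\emph{Step 1: a periodic vector at zero shift.}
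Since $PN=0$, it holds that $P(\Phi_0'\Phi_0-I)=0$ on $V$. As $PV\ne0$, the map $\Phi_0'\Phi_0-I$ is not onto $V$, so it has a null vector $x\ne0$. With $y=\Phi_0x$, write
\[
y=x-Nw,\qquad x=y-Nw',\qquad w\in\K_s(V),\quad w'\in\K_s(V').
\]
Then $z=w+w'$ lies in $\ker N$, and $Px=Py$. Put
\[
\varepsilon=\ip{Nw}w=\ip{Nw'}{w'}.
\]
Here $\varepsilon>0$, since otherwise $x=y\perp x$. From $y\perp w$ and $x\perp w'$ it follows that $\ip xz=\varepsilon$, and so $\|Px\|\ge\varepsilon/\|z\|$.

By \eqref{eq:proj}, $|\ip xy_{\tau_0}|\le\rho\|x\|_{\tau_0}\|y\|_{\tau_0}$. Moreover,
\[
\|x+y\|_{\tau_0}^2\ge\frac{4\|Px\|^2}{\tau_0},\qquad
\|x-y\|_{\tau_0}^2=w^HN^2(N+\tau_0)^{-1}w\le\frac{\varepsilon}{1+\tau_0}.
\]
Since $(1+\tau_0)/\tau_0=\kappa_M$, these inequalities give
\begin{equation}\label{eq:key}
\frac{1+\rho}{1-\rho}\ge\frac{\|x+y\|_{\tau_0}^2}{\|x-y\|_{\tau_0}^2}\ge\frac{4\varepsilon}{\|z\|^2}\,\kappa_M .
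\end{equation}

\emph{Step 2: the case $s=1$.}
Now $w\in V$ and $w'\in V'$ are orthogonal, and $Nw=-Nw'$. Hence, by Lemma \ref{lem:limit},
\[
\varepsilon\ge\|Nw\|^2\ge\|P_{V'}Nw\|^2+\|P_VNw'\|^2\ge b_k^2(\|w\|^2+\|w'\|^2)=b_k^2\|z\|^2 .
\]
Substitution into \eqref{eq:key} proves \eqref{eq:main1}.

\emph{Step 3: general $s$.}
Write $y=x-Nw=\sum_{j=0}^sN^jx_j$ with $x_j\in V$, and let $X(\tau)$ be as in \eqref{eq:inverse}. By regularity, $x_0=x$ and $w=-\sum_{j\ge1}N^{j-1}x_j$. Thus $PX'(0)=Pw$.

By \eqref{eq:gain} for $V'$, $\|y\|_\tau^2-\|\Phi'_\tau y\|_\tau^2\le\varepsilon$. Then \eqref{eq:cheb} gives $\|y\|_\tau^2\le\varepsilon\coth^2(sg)$. For $\tau\ge h$, formula \eqref{eq:inverse} and the inequality $\sinh(sg)\ge2s\sqrt\tau$ yield
\[
\|PX(\tau)\|^2\le\tau\|X(\tau)\|_\tau^2\le\frac{\tau e^{2sg}}{\vartheta^2}\|y\|_\tau^2
\le\frac{\varepsilon\,e^{4sg}}{4s^2\vartheta^2}.
\]
Apply Lemma \ref{lem:markov} to the polynomials $2s\vartheta\varepsilon^{-1/2}\ip{X(\tau)}v$, for unit vectors $v\in\ker N$. It follows that $\|Pw\|\le C\sqrt\varepsilon/(2s\vartheta h)$. The same bound holds for $Pw'$ by symmetry. Since $z=Pw+Pw'$,
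\[
\frac{4\varepsilon}{\|z\|^2}\ge\frac{4s^2h^2\vartheta^2}{C^2}=\frac{4\vartheta^2}{C^2s^2\log^4(es)},
\]
and \eqref{eq:main} follows from \eqref{eq:key}.
\end{proof}

Neither $\ell$ nor $\lambda_\ell$ appears in the constants, and multiple eigenvalues are allowed. Section \ref{sec4} shows that $\vartheta$ does not deteriorate with $\ell$ for random blocks. In the worst case, the independence of $\ell$ is exact.

\begin{prop}
Let $M$ have distinct eigenvalues and $n\ge(s+1)\ell$. Then the essential supremum of $\rho$ over $R_0\in\mathbb F^{n\times\ell}$ equals
\[
\epsilon_s=\min_{\deg p\le s,\ p(0)=1}\ \max_i|p(\lambda_i)| .
\]
\end{prop}

\begin{proof}
Optimality of the Galerkin step gives $\rho\le\epsilon_s$. By Greenbaum \cite{Gr}, there is a residual supported on $s+1$ eigenvectors for which $s$ steps of CG reduce the energy norm of the error by exactly $\epsilon_s$. Add $\ell-1$ columns, supported on further disjoint groups of $s+1$ eigenvectors. The resulting $V_0$ is regular and its columns evolve separately, so $\alpha_{\tau_0}(V_0)=\epsilon_s$. The claim follows since $\alpha_{\tau_0}$ is continuous and $\rho\ge\alpha_{\tau_0}(V_0)$ for every regular start.
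\end{proof}

For $s=1$, the limit itself can be identified. The following theorem extends that of Akaike to blocks.

\begin{theorem}\label{thm:akaike}
Let $s=1$, and let $M$ have distinct eigenvalues and order $n\ge2\ell$.
\begin{enumerate}
\item[(i)] For every regular $V_0$, the limits $V=\lim V_{2k}$ and $V'=\lim V_{2k+1}$ exist, and $W=V\oplus V'$ is spanned by $2\ell$ eigenvectors of $M$.
\item[(ii)] For Lebesgue almost every $R_0\in\mathbb F^{n\times\ell}$, these eigenvectors belong to the eigenvalues $\lambda_1,\dots,\lambda_\ell$ and $\lambda_{n-\ell+1},\dots,\lambda_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $W_k=V_k\oplus V_{k+1}$, so that $NV_k\subset W_k$. By Lemma \ref{lem:limit}, every limit point of $(W_k)$ is an invariant subspace of dimension $2\ell$. There are only finitely many of these, and $\|P_{W_{k+1}}-P_{W_k}\|_2=\delta_k\to0$. Hence $W_k$ converges to one of them, denoted by $W$.

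Put $U_k=[Q_k,Q_{k+1}]$ and $J_k=U_k^HNU_k$. Since $NV_k\subset W_k$ and $NV_{k+1}\subset W_{k+1}$, it holds that $\|NU_k-U_kJ_k\|_2\le\delta_k$. If $v\perp W$ is a unit eigenvector of $N$ with eigenvalue $\mu$, then
\[
v^HU_k(\mu-J_k)=v^H(NU_k-U_kJ_k).
\]
The spectrum of $J_k$ tends to that of $N|_W$, which does not contain $\mu$. Thus $\|(I-P_W)U_k\|_2=O(\delta_k)$.

Let $\bar Q_k=P_WQ_k$. The $2\ell$ columns of $[\bar Q_k,\bar Q_{k+1}]$ lie in $W$, and their Gram matrix is $I+O(\delta_k^2)$. Since $\dim W=2\ell$,
\[
\bar Q_k\bar Q_k^H+\bar Q_{k+1}\bar Q_{k+1}^H=P_W+O(\delta_k^2).
\]
Subtracting two consecutive equations shows that $\bar Q_{k+2}\bar Q_{k+2}^H-\bar Q_k\bar Q_k^H$ is summable. As $P_{V_k}-\bar Q_k\bar Q_k^H\to0$, both limits exist.

(ii) The case $n=2\ell$ is trivial, so let $n>2\ell$. At a regular fixed point $V$ of $F^2$, choose orthonormal bases $Q$ of $V$ and $Q'$ of $F(V)$. Then
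\[
NQ=QD+Q'G,\qquad NQ'=Q'D'+QG^H,
\]
with $D,D'$ Hermitian and $G$ invertible. Nearby subspaces have the form $\range(Q+Q'\Xi+\sum_v vz_v)$. Here $v$ runs over the unit eigenvectors of $N$ orthogonal to $W=V\oplus F(V)$, with eigenvalues $\mu_v$, and each $z_v$ is a row vector.

Nearby subspaces of $W$ are fixed by $F^2$, because $F$ takes their complements in $W$. For $\widetilde Q=Q+\sum_v vz_v$, it holds to first order that
\[
N\widetilde Q-\widetilde Q(\widetilde Q^HN\widetilde Q)=Q'G+\sum_v vz_v(\mu_v-D).
\]
The derivative of $F^2$ is therefore the identity on $\Xi$, and it acts on $z_v$ by
\begin{equation}\label{eq:T}
z_v\mapsto z_vT(\mu_v),\qquad T(\mu)=(\mu-D)G^{-1}(\mu-D')G^{-H}.
\end{equation}

Suppose that $W$ is not the subspace stated in (ii). Then some $\mu=\mu_v$ does not have exactly $\ell$ eigenvalues of $N|_W$ on each side. The Hermitian matrix
\[
\begin{pmatrix}D-\mu&tG^H\\ tG&D'-\mu\end{pmatrix}
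\]
is nonsingular at $t=1$, with inertia different from $(\ell,\ell)$. For large $t$ its inertia is $(\ell,\ell)$, so it is singular at some $t>1$. A left null vector $(a,a')$ satisfies $a(\mu-D)G^{-1}=ta'$ and $a'(\mu-D')G^{-H}=ta$. Hence $aT(\mu)=t^2a$ with $a\ne0$, and the fixed point is unstable.

It remains to show that the starts attracted to unstable fixed points form a null set. The argument is the one used for saddle points in \cite{LPP}, adapted to a map that need not be invertible.

In real coordinates at an unstable fixed point, split the derivative $L$ into the spectral parts of modulus $>1$ and $\le1$. Choose norms and $\epsilon>0$ so that $L$ expands the first part by at least $1+4\epsilon$, and the second by at most $1+\epsilon$. Take a ball on which $F^2-L$ is $\epsilon$-Lipschitz in the maximum of the two norms. Suppose that two orbits stay in this ball and that the first component of their difference is the larger one. It then remains the larger one and grows by at least $1+3\epsilon$ in each step, which is impossible. The points whose orbits stay in the ball thus lie on a Lipschitz graph of positive codimension, and form a null set. Countably many such balls cover all unstable fixed points.

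Finally, $F^2$ is rational in the real coordinates of an affine chart of the Grassmannian. Let $v_1,\dots,v_n$ be the ordered orthonormal eigenvectors, and consider the fixed point spanned by $v_{2j-1}+v_{2j}$, $1\le j\le\ell$. There $D$ and $D'$ are diagonal, with entries strictly between consecutive eigenvalues of $N$. By \eqref{eq:T}, the Jacobian of $F^2$ is nonzero at this point, and hence almost everywhere. Preimages of null sets under $F^2$ are therefore null, which proves (ii).
\end{proof}

\section{Random Test Problems}\label{sec4}

In this section, the spread is evaluated analytically for large random problems. The cycle length $s$ is fixed, $n\to\infty$, and all limits in $n$ are in probability.

A sequence of subspaces with orthonormal bases $Q$ is said to have the limit law $\nu$, a probability measure on $[0,1]$, if
\[
\Bigl\|Q^Hf(N)Q-\Bigl(\int f\,d\nu\Bigr)I\Bigr\|_2\to0\qquad\text{for every continuous }f .
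\]

\begin{lemma}\label{lem:law}
Let $V_k$ have a limit law $\nu$ with infinite support, and let $p$ be the orthonormal polynomial of degree $s$ for $\nu$. Then $V_k$ is regular with probability tending to one, and $V_{k+1}$ has the limit law $p^2\nu$. Moreover,
\begin{equation}\label{eq:betanu}
\vartheta(V_k)\to\inf_{\tau\ge h}e^{sg}\beta_\tau(\nu)>0,\qquad
\beta_\tau(\nu)^2=\frac{\int p(\lambda)^2(\lambda+\tau)^{-1}d\nu}{p(-\tau)^2\int(\lambda+\tau)^{-1}d\nu}.
\end{equation}
For $s=1$, $b_k^2$ tends to the variance of $\nu$.
\end{lemma}

\begin{proof}
The Gram matrix of $[Q_k,NQ_k,\dots,N^sQ_k]$ approaches the Kronecker product of the positive definite moment matrix of $\nu$ with $I$. Block Gram--Schmidt orthogonalization therefore gives $Q_{k+1}=\sum_jN^jQ_kC_j$ with $\|C_j-p_jI\|_2\to0$, where $p(\lambda)=\sum_jp_j\lambda^j$. This proves the first two claims. By \eqref{eq:inverse},
\[
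\beta_\tau(V_k)=\min_{\xi\ne0}\frac{\|Q_{k+1}\xi\|_\tau}{\|Q_k\sum_j(-\tau)^jC_j\xi\|_\tau}.
\]
For $\tau\ge h$, the functions $\tau/(\lambda+\tau)$ are equicontinuous and bounded below on $[0,1]$, and $\tau^{-s}|p(-\tau)|$ is bounded above and below. Hence $\beta_\tau(V_k)/\beta_\tau(\nu)\to1$ uniformly in $\tau\ge h$, and \eqref{eq:betanu} follows. For $s=1$, it holds that $G_k^HG_k=Q_k^HN^2Q_k-(Q_k^HNQ_k)^2$.
\end{proof}

Let $\Gamma$ be a standard real or complex Gaussian $n\times\ell$ matrix with $\ell/n\to0$. If $H$ is Hermitian, bounded in norm and independent of $\Gamma$, then Bernstein's inequality and a net argument \cite{Ve} give
\begin{equation}\label{eq:conc}
\bigl\|n^{-1}\Gamma^HH\Gamma-n^{-1}(\operatorname{tr}H)I\bigr\|_2\to0 .
\end{equation}

\begin{example}
Let $R_0=\Gamma$, and let the empirical eigenvalue distribution of $N$ tend to a law $\nu$ with infinite support. By \eqref{eq:conc}, $V_0$ has the limit law $\nu$, so its limiting spread is the same for all $\ell=o(n)$. By Theorem \ref{thm:rate}, with probability tending to one,
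\[
\frac{1+\rho}{1-\rho}\ge c(\nu,s)\,\kappa_M,\qquad c(\nu,s)>0 .
\]
This includes a fixed bulk with fewer than $\ell$ very small outlying eigenvalues, all of which disappear from the rate of unrestarted block CG.
\end{example}

The next theorem concerns the Gaussian model used in the experiments of \cite{JSY}, in the regime $\ell=o(n)$.

\begin{theorem}\label{thm:gauss}
Let $\mathcal A$ and $\mathcal X^\circ$ have independent standard normal entries, and let $\mathcal B=\mathcal A*\mathcal X^\circ$. Fix $s$ and $n_3$, and suppose that
\[
n=\min(n_1,n_2)\to\infty,\qquad n/\max(n_1,n_2)\to r\in(0,1],\qquad \ell/n\to0 .
\]
Let $\kappa$ be the squared ratio of the extreme nonzero singular values of $\mathrm{bcirc}(\mathcal A)$, and let $\rho$ be the limiting factor of Algorithm \ref{alg}. Then, with probability tending to one,
\[
\frac{c_0}{5}\,\frac{\kappa}{s^2\log^4(es)}\le\frac{1+\rho}{1-\rho}\le1+\frac{\kappa-1}{s^2}.
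\]
For $s=1$, it holds that $\dfrac1\kappa\cdot\dfrac{1+\rho}{1-\rho}\to1$ in probability.
\end{theorem}

\begin{proof}
Up to scaling, each Fourier slice of $\mathcal A$ and of $\mathcal X^\circ$ is a standard real or complex Gaussian matrix. In an eigenbasis of $M$, the initial residual is $R_0=M^{1/2}\Gamma$, with $\Gamma$ independent of $M$. In particular, $PR_0\ne0$ almost surely.

After a normalization common to all slices, the eigenvalue distribution of $M$ tends to the Marchenko--Pastur law. Its density is proportional to $\lambda^{-1}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}$, where $\lambda_\pm=(1\pm\sqrt r)^2$, and the extreme eigenvalues tend to $\lambda_\pm$ \cite{BS}. Hence the largest $\kappa_M$ among the slices is $(1-o(1))\kappa$, and it suffices to treat one slice.

By \eqref{eq:conc}, the factor $M^{1/2}$ in $R_0$ cancels the factor $\lambda^{-1}$ in the density. Thus $V_0$ has the semicircle law on $[0,1]$ as its limit law. With $\lambda=(1-\cos\varphi)/2$, this is
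\[
d\nu_0=\tfrac2\pi\sin^2\varphi\,d\varphi,\qquad0\le\varphi\le\pi .
\]

For $s=1$, Lemma \ref{lem:law} and symmetry show that $V_k$ has the limit law $\nu_k\propto(\lambda-\frac12)^{2k}\nu_0$. Its variance tends to $1/4$ as $k\to\infty$. The last assertion now follows from \eqref{eq:main1}, applied with a large fixed $k$.

For general $s$, the orthonormal polynomial of $\nu_0$ is $\pm\sin((s+1)\varphi)/\sin\varphi$, so $V_1$ has the limit law
\[
d\nu_1=\tfrac1\pi\bigl(1-\cos((2s+2)\varphi)\bigr)\,d\varphi .
\]
The moments of $\nu_1$ up to order $2s+1$ are those of the arcsine law, so its orthonormal polynomial is $p=\pm\sqrt2\cos s\varphi$. With $q=e^{-g}$, it holds that $p(-\tau)^2=(1+q^{2s})^2/(2q^{2s})$ and
\[
\frac1\pi\int_0^\pi\frac{\cos m\varphi}{\lambda+\tau}\,d\varphi=\frac{2q^m}{\sinh g}.
\]
Substitution into \eqref{eq:betanu} gives
\[
\beta_\tau(\nu_1)^2=q^{2s}\,\frac{(1-q^2)+(1-q^{2s+2})}{(1+q^{2s})(1-q^{2s+2})}\ge\frac{q^{2s}}2 .
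\]
Therefore $\vartheta(V_1)\ge1/2$ with probability tending to one, and \eqref{eq:main} with $k=1$ completes the proof.
\end{proof}

\begin{example}
Take $n_1=n_2=n$ and $\ell=\lceil n/\log n\rceil$, so that $\kappa$ is of order $n^2$ in probability \cite{Ed}. Without restarts, block CG almost surely terminates within $\lceil\log n\rceil$ steps in every slice. With any fixed restart length, the limiting factor is $1-\Theta(n^{-2})$ in probability, which is the same order as for one right-hand side.
\end{example}

\section{Conclusion}\label{sec5}

The residual-based Kaczmarz method with tensor-valued steps, and with it restarted block CG, has been analyzed for every block size and cycle length. When the residual block is well spread and has a component along the lowest eigenspace, the limiting factor is determined by the full condition number, up to logarithms of the cycle length. For large Gaussian tensors with $\ell=o(n)$, the optimal one-step tensor coefficient asymptotically attains the worst-case factor of scalar RTK. On such problems, a better dependence on the condition number requires longer cycles or information carried across cycles, for example by momentum.

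The lower bounds concern the limiting factor and do not estimate the length of the initial transient. It is not decided here whether the factor $\log^4(es)$ can be removed, or whether Theorem \ref{thm:akaike}(i) holds for multiple eigenvalues.

\begin{thebibliography}{99}
\bibitem{Ak} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.
\bibitem{Ed} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9:543--560, 1988.
\bibitem{FLT} V. Faber, J. Liesen and P. Tich\'y. On the Forsythe conjecture. \emph{BIT}, 63:49, 2023.
\bibitem{Fo} G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11:57--76, 1968.
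\bibitem{FLS} A. Frommer, K. Lund and D. B. Szyld. Block Krylov subspace methods for functions of matrices. \emph{Electron. Trans. Numer. Anal.}, 47:100--126, 2017.
\bibitem{Gr} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--194, 1979.
\bibitem{JSY} L.-L. Ji, J. Sun and J.-F. Yin. Residual-based Kaczmarz methods for tensor linear equations with t-product. arXiv:2606.06057, 2026.
\bibitem{KM} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435:641--658, 2011.
\bibitem{LPP} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem{MM} A. Ma and D. Molitor. Randomized Kaczmarz for tensor linear systems. \emph{BIT}, 62:171--194, 2022.
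\bibitem{OL} D. P. O'Leary. The block conjugate gradient algorithm and related methods. \emph{Linear Algebra Appl.}, 29:293--322, 1980.
\bibitem{PWZ} L. Pronzato, H. P. Wynn and A. Zhigljavsky. A dynamical-system analysis of the optimum $s$-gradient algorithm. In \emph{Optimal Design and Related Areas in Optimization and Statistics}, Springer, 2009.
\bibitem{TZL} L. Tang, Y. Yu, Y. Zhang and H. Li. Sketch-and-project methods for tensor linear systems. \emph{Numer. Linear Algebra Appl.}, 30:e2470, 2023.
\bibitem{VL} E. Vecharynski and J. Langou. The cycle-convergence of restarted GMRES for normal matrices is sublinear. \emph{SIAM J. Sci. Comput.}, 32:186--196, 2010.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
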